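# How many scenarios does robust bilevel pricing need? A trichotomy

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Robust bilevel pricing is $\Sigma_2^p$-hard, yet in experiments a few scenarios often stand in for the whole uncertainty set. This paper determines when that is guaranteed for a leader who minimizes the largest overload over $T$ periods, subject to averaging constraints on the tariff, such as price bounds, ramp limits and average price caps. Fix any rational polytope $Y$, and let each follower be a copy of $Y$ or a consumer with one optional or shiftable unit of load. Let the uncertainty be polyhedral, and let $\delta$ be the tolerance on the utilities relative to the price range. The edges of $Y$ decide between three regimes.

If $Y$ is a generalized polymatroid, then strong duality holds, $T$ scenarios suffice even for $\delta=0$, and the problem is coNP-complete. If $Y$ has no complements but substitutes at unequal rates, then the worst-case number of scenarios is $\Theta(1/\delta)$ for fixed $T$. The problem is then $\Sigma_2^p$-complete, but falls into coNP under an inverse polynomial tolerance. For every other $Y$, the number grows as $(1/\delta)^{T-O(1)}$, and $\Sigma_2^p$-hardness survives a constant tolerance.

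In the first regime, a recent fixed-point algorithm reduces tariff optimization in polynomial time to evaluating the worst case of a single period. Hardness returns with any other kind of tariff inequality, and with any nondecreasing convex piecewise linear loss of the total loads that is not a maximum over periods. For the profit objective, even one consumer can require exponentially many scenarios.

**KEYWORDS**
Bilevel programming; robust optimization; scenario generation; generalized polymatroids; computational complexity

## 1. Introduction

A leader who posts prices rarely knows the utilities of the followers who react to them. Kis, Kovács and Mészáros [1] model this as a robust bilevel problem. They prove it $\Sigma_2^p$-hard and solve it by collecting scenarios from a slightly enlarged uncertainty set. Very few scenarios were needed in their demand response experiments, and they ask whether this carries over to other applications. We address the worst-case form of this question.

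There are $T$ periods and $M$ followers. The leader chooses a tariff $x$ from a nonempty polytope $X\subset\mathbb R^T$. A scenario $u$ is then realized from a nonempty compact set $U\subset\mathbb R^{M\times T}$, which may correlate the followers arbitrarily. Follower $i$ solves

$$\max\{(u_i-x)^\top y_i \mid y_i\in Y_i\},$$

where $Y_i\subset\mathbb R^T$ is a nonempty polytope. Let $\Omega(x,u)$ be the set of tuples $y=(y_1,\dots,y_M)$ of optimal responses. The leader minimizes a continuous loss $g(x,y)$ in the worst case. For a compact set $V$ of scenarios, put

$$z(V)=\inf_{x\in X}\ \max\{g(x,y)\mid u\in V,\ y\in\Omega(x,u)\}. \tag{1}$$

We write $z^\star=z(U)$, and $\Phi(x)$ for the inner maximum when $V=U$. The profit objective of [1] corresponds to the loss $\sum_{i,t}(p_t-x_t)y_{it}$. A leader concerned with peak load or grid capacity has the *overload loss* $\max_t(\sum_i y_{it}-C_t)$. All distances are in the maximum norm.

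**Definition 1.1.** Let $U^\delta$ be the closed $\delta$-neighborhood of $U$. A finite set $D\subseteq U^\delta$ *represents* $U$ if $z(D)\ge z^\star$. The *scenario number* is the least size of such a set, or $\infty$ if there is none.

**Definition 1.2.** Put $x_0=0$. An *averaging inequality* is a positive multiple of

$$\sum_{s=0}^T\lambda_sx_s\le x_r+b, \tag{2}$$

where $\lambda$ is a probability vector and $r\in\{0,\dots,T\}$. We call $X$ *averaging* if such inequalities define it. A *bottleneck loss* has the form $\max_t g_t(x_t,y_{1t},\dots,y_{Mt})$, where each $g_t$ is continuous, nonincreasing in the price and nondecreasing in the loads.

Price bounds, ramp limits $x_s-x_r\le b$, and caps on weighted average prices are averaging. The overload is a bottleneck loss.

**Definition 1.3.** A polytope has

- *type I* if each edge is parallel to some $e_t$ or $e_s-e_t$;
- *type III* if some edge direction has two nonzero entries of the same sign;
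- *type II* otherwise.

Type I polytopes are the bounded generalized polymatroids [2]. They include the consumers of [1] and lossless batteries. The segment $[e_2,1.01e_1]$, which models storage with a 1% loss, has type II. The segment $[0,e_1+e_2]$, which models a trip over two tolled arcs, has type III. We put $e_0=0$ and call the segments $[e_s,e_t]$ with $0\le s<t\le T$ *elementary*.

An instance is *rational* if $X$, $U$ and all $Y_i$ are polytopes given by rational inequalities, and $g$ is a maximum of listed bi-affine functions of $(x,y)$ with rational coefficients. For a bottleneck loss, this is required of each $g_t$. We consider two decision problems for a rational threshold $z$.

- The *exact problem* asks whether $z^\star<z$.
- The *tolerant problem* also receives $\delta>0$, with $\lceil\operatorname{diam}(X)/\delta\rceil$ in unary. It is the promise problem of distinguishing $z(U^\delta)<z$ (yes) from $z^\star\ge z$ (no).

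**Main results.** Fix a rational polytope $Y\subset\mathbb R^d$. Let $\mathcal C(Y)$ consist of the rational instances with averaging $X$ and overload loss in which every $Y_i$ is elementary or is a copy of $Y$, placed on $d$ distinct periods in any order. Let $s_Y(T,\delta)$ be the supremum of the scenario number over such instances with $T$ periods and $\operatorname{diam}(X)\le1$.

**Theorem 1.4.** *There are constants $c_1,c_2>0$, depending only on $Y$, such that the following classification holds for $\mathcal C(Y)$. The scenario bounds assume $T\ge d$ and $0<\delta\le1$.*

| Type of $Y$ | $s_Y(T,\delta)$ | Exact problem | Tolerant problem |
|---|---|---|---|
| I | at most $T$, and equal to $T$ if $\delta<1/(4T)$ | coNP-complete | coNP-complete |
| II | between $c_1/\delta$ and $T/\delta+1$ | $\Sigma_2^p$-complete | coNP-complete |
| III | between $(c_1/\delta)^{T-d+1}$ and $(c_2/\delta)^T$ | $\Sigma_2^p$-complete | $\Sigma_2^p$-complete, for a constant $\delta$ |

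*Moreover, $s_Y(T,0)=T$ for type I. For types II and III, $s_Y(T,0)=\infty$, and the exact problem is $\Sigma_2^p$-hard already with $T=d$ and one copy of $Y$.*

Thus one lossy storage device raises the problem by a level of the polynomial hierarchy. The positive results for type I hold more generally.

**Theorem 1.5.** *Let all $Y_i$ have type I, let $X$ be averaging, and let $g$ be a bottleneck loss.*

*(a) For every compact $U$, the strong duality formula (4) holds, and at most $T$ scenarios from $U$ itself represent $U$.*

*(b) For rational instances, the exact problem is in coNP.*

*(c) For rational instances, suppose an oracle compares the worst-case value of a single $g_t$, at a given $x\in\mathbb Q^T$, with a threshold. Then $z^\star$, and a tariff with $\Phi(x)<z^\star+\varepsilon$, can be computed in time polynomial in the input length and $\log(1/\varepsilon)$. If $g$ does not depend on $x$, an optimal tariff can be computed in polynomial time.*

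The assumptions on the tariff set and on the loss are also best possible, in the following sense.

**Theorem 1.6.** *Let all followers have type I. In each case below, the exact problem is $\Sigma_2^p$-complete for a fixed number of periods, and there are instances that no finite subset of $U$ represents.*

*(a) The loss is the overload, and $X$ is defined by averaging inequalities and any one fixed rational inequality $a^\top x\le b$, $a\neq0$, that is not averaging.*

*(b) $X$ is averaging, and the loss is any fixed nondecreasing, convex, rational piecewise linear function $h$ of the total loads in the first $d$ of $d+1$ periods, where $h(y)\ne\max_t h(y_te_t)$ for some $y\ge0$.*

*(c) $X$ is a box, $T=2$, and the objective is the profit.*

Part (c) of Theorem 1.5 uses a fixed-point algorithm from 2026 preprints, stated as Theorem 4.5. Only this part and its application in Corollary 5.1 depend on that result.

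**Organization of the paper.** Section 2 discusses earlier work, and Section 3 collects basic facts. Section 4 proves the upper bounds. Section 5 applies them to demand response and gives an exponential lower bound for the profit objective. Section 6 proves the remaining lower bounds, and Section 7 concludes.

## 2. Literature review

### 2.1. Robust bilevel optimization

The area is surveyed in [3]. Buchheim, Henke and Hommelsheim [4] show that interval uncertainty in the follower's objective can cause $\Sigma_2^p$-hardness. Buchheim and Henke [5] classify a continuous knapsack problem by the shape of its uncertainty set. A general framework for second-level hardness is developed in [6]. Sugishita and Carvalho [7] encode many binary decisions in one leader variable, an idea that reappears in Proposition 6.2(b).

For robust *convex* programs, the number of relevant scenarios is bounded in terms of the number of variables [8]. That theory does not apply to (1), because $\Phi$ is in general neither convex nor continuous.

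### 2.2. Substitutes and tropical convexity

The classification of demand by edge directions is due to Baldwin and Klemperer [9]. Type I corresponds to their strong substitutes, and types I and II together to ordinary substitutes. Proposition 4.3 adapts the ascending auction of Kelso and Crawford [10]. Testing one agent against a population of unit-demand agents follows the maximal domain theorem of Gul and Stacchetti [11]. Akian, Bouhtou, Eytard and Gaubert [12] solve a deterministic bilevel load balancing problem by tropical and discrete convexity.

Tropical versions of the Helly and Fan–Browder theorems are known [13,14], and our duality proof follows the Fan–Browder argument. Tropically convex constraints, including (2), are connected to games and to nonexpansive maps in [15,16]. Fixed points of such maps can now be approximated in polynomial time [17–19].

### 2.3. Positioning of the paper

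The closest work is [1], which proves finite termination and obtains a superpolynomial iteration bound conditionally, from $\Sigma_2^p$-hardness. Our scenario bounds are unconditional. To our knowledge, the classification over all follower polytopes, the duality formula for (1), and the maximality results are new.

## 3. Preliminaries

For a polytope $Y$, let $\hat y_t(w)$ be the largest value of $y_t$ among the maximizers of $w^\top y$ over $Y$. Edge directions are taken with both orientations.

**Proposition 3.1.** *If $v^\top a\le0$ for every edge direction $a$ of $Y$ with $a_t<0$, then $\hat y_t(w+v)\ge\hat y_t(w)$.*

*Proof.* Consider the pairs $(y,\tau)$ in which $\tau\in[0,1]$ and $y$ is a vertex that is optimal for $w+\tau v$ and has $y_t\ge\hat y_t(w)$. There is such a pair with $\tau=0$. Choose one with $\tau$ largest and, subject to this, with $v^\top y$ largest.

Suppose $\tau<1$. Then $y$ is not optimal for any parameter in $(\tau,1]$. So some edge direction $a$ leaving $y$ satisfies $(w+\tau v)^\top a=0$ and $v^\top a>0$. The hypothesis gives $a_t\ge0$, and the other end of this edge contradicts the choice of $y$. Hence $\tau=1$. □

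For a bottleneck loss and $x\in\mathbb R^T$, let $G_t(x,u)$ be the maximum of $g_t$ over $\Omega(x,u)$. It is attained when every follower uses its largest optimal load in period $t$. Put $G_t(x)=\max_{u\in U}G_t(x,u)$, so that $\Phi=\max_tG_t$. Each $G_t$ is upper semicontinuous, since $\Omega$ has a closed graph and $U$ and the $Y_i$ are compact. Define the *sector*

$$S_t(x)=\{x'\mid x'_t-x_t\le x'_s-x_s\ \text{ for } s=0,\dots,T\}.$$

**Corollary 3.2.** *If all $Y_i$ have type I and $x'\in S_t(x)$, then $G_t(x',u)\ge G_t(x,u)$ for every $u$.*

*Proof.* The vector $v=x-x'$ satisfies $v_t\ge0$ and $v_t\ge v_s$ for all $s$. An edge direction with $a_t<0$ is a positive multiple of $-e_t$ or $e_s-e_t$. So Proposition 3.1 applies to each follower. Also $x'_t\le x_t$, and the claim follows from the monotonicity of $g_t$. □

**Proposition 3.3.** *Let $X$ be averaging, $w^1,\dots,w^N\in X$, and $\mu_1,\dots,\mu_N\ge0$ with $\min_k\mu_k=0$. Then the coordinatewise minimum*

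$$x=\min_k\,(w^k+\mu_k\mathbf 1) \tag{3}$$

*belongs to $X$.*

*Proof.* Formula (3) also holds in coordinate $0$. Given an inequality (2), choose $k$ with $x_r=w^k_r+\mu_k$. Then $\lambda^\top x\le\lambda^\top w^k+\mu_k\le x_r+b$. □

Call a number, vector or inequality *short* if its encoding length is bounded by a fixed polynomial in the input length. For a tuple $y$ of vertices of the $Y_i$, let

$$Q(y)=\{x\in\mathbb R^T\mid y\in\Omega(x,u)\text{ for some }u\in U\}.$$

These sets, restricted to $X$, are used in [1].

**Proposition 3.4.** *Consider a rational instance and a rational threshold $z$.*

*(a) $Q(y)$ is a polyhedron defined by short inequalities. Every short $x\in Q(y)$ has a short witness $u$.*

*(b) If $z^\star<z$, some short $x^\circ\in X$ has distance greater than $\eta$ from $B=\{x\in\mathbb R^T\mid\Phi(x)\ge z\}$. Here $\eta\in(0,1]$ is short and depends only on the input length.*

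*(c) The exact problem is in $\Sigma_2^p$.*

*Proof.* Optimality of $y_i$ is expressed by the short inequalities $(u_i-x)^\top(y_i-y_i')\ge0$, one for each vertex $y_i'$. Facet and vertex complexity are polynomially related [20, Theorem 10.2]. Projecting onto $x$, or fixing $x$, therefore gives (a).

The loss is convex in $y$, so its worst case is attained at vertices. By (a), $B$ is a finite union of polyhedra with short inequalities. Take a point of $X\setminus B$. For each of these polyhedra, select an inequality $a^\top x\le b$ that the point violates. Maximize $\sigma\in[0,1]$ subject to $x\in X$ and $a^\top x\ge b+\sigma$ for all selected inequalities. An optimal vertex is short and has $\sigma>0$. Its distance from each nonempty polyhedron is at least $\sigma/\|a\|_1$, which proves (b).

For (c), guess $x^\circ$. By (a), the statement $\Phi(x^\circ)\ge z$ has short certificates, so its negation is in coNP. □

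## 4. Generic solution methods

### 4.1. Type I: strong duality

Assume the hypotheses of Theorem 1.5. Call $(x,J)$ a *blocking pair* if $x\in X$, $J\subseteq[T]$ and $X\subseteq\bigcup_{t\in J}S_t(x)$. In other words, every feasible change of $x$ makes some period of $J$ weakly more attractive relative to all alternatives.

**Theorem 4.1.** *For every compact $U$,*

$$\inf_{x\in X}\ \max_{t\in[T]}G_t(x)\;=\;\max_{(x,J)\text{ blocking}}\ \min_{t\in J}G_t(x). \tag{4}$$

*The maximum is attained even when the infimum is not.*

*Proof.* Let $(x,J)$ be blocking and $w\in X$. Then $w\in S_t(x)$ for some $t\in J$, and Corollary 3.2 gives $\Phi(w)\ge G_t(x)$. This proves "$\ge$".

For the converse, put $J(x)=\{t\mid G_t(x)\ge z^\star\}$, which is nonempty for every $x\in X$. It suffices to find $x$ for which $(x,J(x))$ is blocking. Suppose there is none. Then the sets

$$O(w)=\{x\in X\mid w\notin S_t(x)\text{ for all }t\in J(x)\},\qquad w\in X,$$

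cover $X$. The complement $X\setminus O(w)$ is the union over $t$ of the closed sets $\{x\in X\mid G_t(x)\ge z^\star,\ w\in S_t(x)\}$, and it contains $w$. By compactness, finitely many sets $O(w^1),\dots,O(w^N)$ cover $X$.

Let $\rho_k(x)$ be the distance from $x$ to $X\setminus O(w^k)$. Fix $\Lambda>\operatorname{diam}(X)$ and define

$$\mu_k(x)=\Lambda\Big(1-\frac{\rho_k(x)}{\max_l\rho_l(x)}\Big),\qquad \varphi(x)=\min_k\,(w^k+\mu_k(x)\mathbf 1).$$

The map $\varphi$ is continuous, and it sends $X$ into $X$ by Proposition 3.3. By Brouwer's theorem it has a fixed point $x$.

Take $t\in J(x)$ and $k$ with $x_t=w^k_t+\mu_k(x)$. Then $\mu_k(x)\le\operatorname{diam}(X)<\Lambda$, so $\rho_k(x)>0$ and $x\in O(w^k)$. On the other hand,

$$w^k_t-x_t=-\mu_k(x)\le w^k_s-x_s\qquad(s=0,\dots,T).$$

Thus $w^k\in S_t(x)$, a contradiction. □

*Proof of Theorem 1.5(a).* Take an optimal blocking pair $(x,J)$. For $t\in J$, choose $u^t\in U$ attaining $G_t(x)$. Every $w\in X$ lies in some $S_t(x)$ with $t\in J$, and then $G_t(w,u^t)\ge z^\star$ by Corollary 3.2. So $\{u^t\mid t\in J\}$ represents $U$. □

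**Proposition 4.2.** *For rational instances, $z^\star$ is a short rational number, and the exact problem is in coNP.*

*Proof.* Let $(x,J)$ be an optimal blocking pair, and let $F$ be the smallest face of $X$ containing $x$. We claim that $(x',J)$ is blocking for every $x'\in F$. Every constraint tight at $x$ is tight at $x'$. So for $w\in X$ and small $\tau>0$, the point $x+\tau(w-x')$ belongs to $X$. It lies in some $S_t(x)$ with $t\in J$, which means that $w\in S_t(x')$.

For $t\in J$, choose a vertex tuple $y^t$ and a piece $\gamma_t$ of $g_t$ that attain $G_t(x)$. Consider the linear program

$$\max\{\zeta\mid x'\in F;\ \ x'\in Q(y^t)\text{ and }\gamma_t(x',y^t)\ge\zeta\text{ for all }t\in J\}.$$

By the claim and (4), its value is $z^\star$. Its inequalities are short. Hence $z^\star$ is short, and so are an optimal $x'$ and witnesses $u^t$ for $x'\in Q(y^t)$.

If $z^\star\ge z$, the data $x'$, $J$ and $(u^t,y^t)_{t\in J}$ certify it. Feasibility, the losses and the optimality of the responses are checked directly or by linear programming. The pair $(x',J)$ fails to be blocking exactly when, for some $s\in\{0,\dots,T\}\setminus J$, there is $w\in X$ with $w_s-x'_s<w_t-x'_t$ for all $t\in J$. This takes one linear program for each $s$. □

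This proves Theorem 1.5(b).

### 4.2. Types II and III

In this subsection, $g$ is a bottleneck loss that does not depend on $x$. We write $u+\delta e_t$ for the scenario in which every follower's utility for period $t$ is raised by $\delta$.

**Proposition 4.3.** *Suppose $X$ is averaging, no $Y_i$ has type III, and $\delta>0$. Then the scenario number is at most $T\operatorname{diam}(X)/\delta+1$. For rational instances, the tolerant problem is in coNP.*

*Proof.* By Proposition 3.3, $X$ is closed under minima. So every nonempty set $\{x\in X\mid x\ge b\}$ has a least element, found by minimizing the coordinate sum. Let $b^1$ be the least element of $X$, and repeat the following for $k=1,2,\dots$

1. If no $x\in X$ satisfies $x\ge b^k$, stop. Otherwise let $x^k$ be the least such tariff.
2. Choose $t_k$ and $u^k\in U$ with $G_{t_k}(x^k,u^k)=\Phi(x^k)$.
3. Set $b^{k+1}=b^k+\delta e_{t_k}$.

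Since $b^k\le x^k\le b^1+\operatorname{diam}(X)\mathbf 1$, at most $T\operatorname{diam}(X)/\delta+1$ scenarios are generated. Let $D$ consist of the scenarios $u^k+\delta e_{t_k}$.

Given $x\in X$, let $k$ be the last index with $b^k\le x$, and put $t=t_k$. Then $x\ge x^k$ and $x_t<b^k_t+\delta\le x^k_t+\delta$. Hence $v=\delta e_t+x^k-x$ has $v_t>0$ and $v_s\le0$ for $s\ne t$. An edge direction with $a_t<0$ has no other negative entry, so $v^\top a\le0$. Proposition 3.1 gives

$$G_t(x,u^k+\delta e_t)\ge G_t(x^k,u^k). \tag{5}$$

The right-hand side is at least $z^\star$, so $D$ represents $U$.

For the tolerant problem, a certificate is a run in which Step 2 supplies $t_k$, $u^k\in U$ and $y^k\in\Omega(x^k,u^k)$ with $g_{t_k}\ge z$. If $z^\star\ge z$, a short certificate exists by Proposition 3.4(a). By (5), any certificate implies $z(U^\delta)\ge z$. □

**Proposition 4.4.** *Suppose $|a_t|\ge\kappa\|a\|_1$ for every nonzero entry $a_t$ of every edge direction $a$ of the $Y_i$. If $\operatorname{diam}(X)\le1$, the scenario number is at most $\lceil1/(\kappa\delta)\rceil^T$.*

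*Proof.* Cover $X$ by that many cubes of side $\kappa\delta$. In each cube that meets $X$, choose a point $x\in X$, and then $t$ and $u\in U$ with $G_t(x,u)=\Phi(x)$. Let $x'$ lie in the same cube, and put $v=\delta e_t+x-x'$. If $a_t<0$, then $v^\top a\le-\delta|a_t|+\kappa\delta\|a\|_1\le0$. Proposition 3.1 gives $G_t(x',u+\delta e_t)\ge\Phi(x)\ge z^\star$. □

### 4.3. Type I: from evaluation to optimization

The next result is due to OpenAI [17]. We use the formulation proved in [18, Lemma 4]; see also [19, Theorem 4.1].

**Theorem 4.5.** *Let $f:[-1,1]^T\to[-1,1]^T$ be nonexpansive in the maximum norm. Suppose an oracle evaluates $f$ at dyadic points to any requested number of bits. Then a dyadic $x$ with $\|f(x)-x\|\le2^{-q}$ can be found in bit time polynomial in $T$ and $q$.*

*Proof of Theorem 1.5(c).* We first solve the exact problem for a given $z$. Choose a short power of two $R$ with $X\subseteq[-R+1,R-1]^T$. For $x\in[-R,R]^T$, define

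$$\theta_t(x)=\max\big(\{-R\}\cup\{\xi\in[-R,R]\mid G_t(\xi,x_{-t})\ge z\}\big),$$

where $(\xi,x_{-t})$ is $x$ with coordinate $t$ replaced by $\xi$. By Corollary 3.2, $G_t$ is nonincreasing in $\xi$, so bisection with the oracle approximates $\theta_t$. A tariff $x\in X$ has $\Phi(x)<z$ exactly when $x_t>\theta_t(x)$ for all $t$.

If $x'\le x+\mu\mathbf 1$ with $\mu\ge0$, then $(\xi-\mu,x_{-t})\in S_t((\xi,x'_{-t}))$. Therefore $\theta_t(x')\le\theta_t(x)+\mu$, so $\theta_t$ is monotone and nonexpansive.

Take $\eta$ from Proposition 3.4(b). Let $H_t(x)$ be the maximum of $\theta_t(x)+\eta$ and of $\lambda^\top x-b$ over the constraints (2) of $X$ with $r=t$. By [20, Theorem 10.5], there is a short $\Gamma\ge1$, computable from the input length, such that a point violating each constraint (2) by at most $\sigma$ lies within $\Gamma\sigma$ of $X$. Put $\gamma=\eta/(13\Gamma R)$ and

$$F_t(x)=(1-\gamma)\min\{H_t(x),R\}-\gamma R.$$

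This is a monotone $(1-\gamma)$-contraction of $[-R,R]^T$. Let $\bar x$ be its fixed point. Theorem 4.5, after rescaling, yields a point $\tilde x$ with residual at most $\gamma^2R$, so $\|\tilde x-\bar x\|\le\gamma R$. Compute a point $x\in X$ nearest to $\tilde x$. Answer yes exactly when the oracle confirms that $\Phi(x)<z$.

A positive answer is clearly correct. Conversely, suppose $z^\star<z$, and take $x^\circ$ from Proposition 3.4(b). Then $H(x^\circ)\le x^\circ$, so $F(x^\circ)\le x^\circ$. Iterating $F$ from $x^\circ$ shows that $\bar x\le x^\circ$. In particular, $\bar x$ satisfies the constraints with $r=0$. Also $H(\bar x)\le x^\circ\le R\mathbf 1$, so the fixed-point equation gives $H(\bar x)\le\bar x+2\gamma R\mathbf 1$.

It follows that $\tilde x$ violates each constraint by at most $4\gamma R$, and that $\theta_t(\tilde x)+\eta\le\tilde x_t+4\gamma R$. Hence $\|x-\tilde x\|\le4\Gamma\gamma R$, and

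$$\theta_t(x)-x_t\le-\eta+4\gamma R+8\Gamma\gamma R<0.$$

So the answer is yes, and $x$ is a witness.

Since $z^\star$ is short, bisection on $z$ followed by continued fraction rounding determines it. The threshold $z^\star+\varepsilon$ then gives the required tariff. If $g$ does not depend on $x$, all values of $\Phi$ are short, so an exponentially small $\varepsilon$ forces optimality. □

## 5. Application to Demand Response Management

### 5.1. Polynomially solvable cases

A consumer in [1] has bounds on the load in each period and on the total load, and therefore has type I. The tariff sets in the experiments of [1] consist of price bounds and one cap with nonnegative weights, so they are averaging.

**Corollary 5.1.** *For rational instances satisfying the hypotheses of Theorem 1.5, the conclusion of part (c) holds without an oracle in each of the following cases.*

*(a) $U=\prod_iU_i$, where $U_i=\{u_i\ge l_i\mid V_iu_i\le v_i\}$ and $V_i\ge0$.*

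*(b) $U=\prod_iU_i$ for arbitrary polytopes $U_i$, and each $Y_i$ is the convex hull of some of $e_0,\dots,e_T$.*

*(c) $U$ is a box cut by one inequality $\sum_{i,t}v_{it}u_{it}\le v_0$ with $v_{it}\ge0$. The consumers are those of [1], with integral load bounds written in unary, and the loss is the overload.*

*Proof.* We compute $G_t(x)$. In (a) and (c), lowering all utilities outside period $t$ to their lower bounds keeps the scenario in $U$. By Proposition 3.1, it does not reduce any follower's largest optimal load in period $t$.

In (a), each $u_{it}$ can then be raised as far as $U_i$ permits, and the loads follow by linear programming. In (b), one linear program for each follower decides whether $e_t$ can be an optimal response.

In (c), the largest optimal load of follower $i$ is a nondecreasing, upper semicontinuous step function of $u_{it}$. It can jump only where $u_{it}-x_t$ equals $0$ or some $u_{is}-x_s$. This leaves at most $T+1$ relevant values of $u_{it}$. Choosing among them is a multiple-choice knapsack problem, solved by dynamic programming over the total load. □

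Cases (a) and (c) cover the uncertainty sets of the independent and dependent follower instances of [1], with the overload in place of the profit.

### 5.2. Sample instance

For one consumer who must place one unit of load, the profit itself fits the theory. Take $g_t=p_t-x_t-P(1-y_t)$ with $P$ large. For $x\in X$, the loss at the vertex $e_t$ is then $p_t-x_t$. By Corollary 5.1(b), this profit problem is polynomially solvable for any $T$, any rational polytope $U$ and any rational averaging $X$.

The example in [1, Section 5.2] is of this kind, with $p=(1,1,100)$ and $X=[0,10]^3$. Its profit has the unattained supremum $8$. The pair $x=(9,9,10)$, $J=\{1,2,3\}$ is blocking, because $x_3$ cannot rise. In the scenario $(5,5,6)\in U$ all three periods are optimal, with losses $-8$, $-8$ and $90$. This pair attains the maximum in (4), and certifies the supremum without enlarging $U$.

### 5.3. The profit objective in general

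With more than one unit of load, the situation changes completely.

**Proposition 5.2.** *Let $M=1$, $p=0$, $X=Y_1=[0,1]^T$ and $U=\{u\in[0,1]^T\mid\sum_tu_t\ge T/2\}$. Every tariff has worst-case profit at most $0.086T+1$. Yet for every $D\subseteq U^{0.02}$ with $|D|<e^{T/200}$, some tariff earns at least $0.12T$ in all scenarios of $D$.*

*Proof.* Order the periods so that $x_1\ge\dots\ge x_T$. Let $k$ be largest with $\sum_{t\le k}(1-x_t)\le T/2$. The scenario with $u_t=x_t$ for $t\le k$ and $u_t=1$ otherwise belongs to $U$. In it, the consumer may buy nothing in the first $k$ periods. If $k=T$, the profit is zero. Otherwise, $\xi=x_{k+1}$ satisfies $(k+1)(1-\xi)>T/2$, and the profit is at most

$$(T-k)\xi\le1+T\Big(\xi-\frac{\xi}{2(1-\xi)}\Big)\le1+\Big(\frac32-\sqrt2\Big)T.$$

Now draw the prices independently with density $1/(2\xi)$ on $[e^{-2},1]$, a device familiar from minimax regret pricing [21]. In a scenario $u\in U^{0.02}$, the expected profit is at least

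$$\tfrac12\sum_t\big(\min\{u_t,1\}-e^{-2}\big)\ge\tfrac T2\,(0.48-e^{-2})>0.17T.$$

By Hoeffding's inequality, the profit is below $0.12T$ with probability at most $e^{-T/200}$. A union bound over $D$ completes the proof. □

For this instance, the enlarged set $U_\delta$ of [1] lies in $U^{9\delta}$ when $\delta\le0.002$: clip a point to $[0,1]^T$, and then move it a fraction $7\delta$ towards $\mathbf 1$. The algorithm of [1] stops only when the profit of its discrete problem is at most that of an incumbent. It therefore needs at least $e^{T/200}$ iterations when $T\ge30$ and $\delta\le0.002$, however its scenarios are selected.

## 6. Computational Complexity

### 6.1. Window gadgets

The lower bounds come from instances in which each scenario harms the leader only on a prescribed box of tariffs. Say that $u$ *reaches $z$ at $x$* if some $y\in\Omega(x,u)$ has $g(x,y)\ge z$.

**Definition 6.1.** An *$n$-dimensional window gadget with constant $K\ge1$* is a construction that, given $m\ge0$, produces in polynomial time:

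- a tariff set parametrized by $\xi\in[0,1]^n$, followers, a loss and a threshold $z$;
- an injective affine map $(k^-,k^+,q)\mapsto u(k^-,k^+,q)$ on $[0,1]^n\times[0,1]^n\times[0,1]^m$.

These must satisfy two conditions.

(W1) If $k^-\le\xi\le k^+$ and $q$ is binary, then $u(k^-,k^+,q)$ reaches $z$ at $\xi$.

(W2) Let $0\le\delta<1/(2K)$. If a scenario within $\delta$ of $u(k^-,k^+,q)$ reaches $z$ at $\xi$, then $k^--K\delta\mathbf 1\le\xi\le k^++K\delta\mathbf 1$, and $q$ is within $K\delta$ of a binary vector.

**Proposition 6.2.**

*(a) A gadget of dimension $n\ge1$ yields an instance with scenario number at least $(2K\delta)^{-n}$ for $\delta>0$, and $\infty$ for $\delta=0$.*

*(b) A gadget of dimension $1$ makes the exact problem $\Sigma_2^p$-hard.*

*(c) Gadgets of all dimensions, built in polynomial time with a common $K$ and $\operatorname{diam}(X)\le1$, make the tolerant problem $\Sigma_2^p$-hard for $\delta=1/(5K)$. A gadget of dimension $0$ makes both problems coNP-hard.*

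*Proof.* (a) Take $m=0$ and $U=\{u(k,k)\mid k\in[0,1]^n\}$. By (W1), $z^\star\ge z$. We may assume $2K\delta<1$. By (W2), each scenario in $U^\delta$ reaches $z$ only within a cube of side $2K\delta$. The cubes of a representing set must cover $[0,1]^n$, and comparing volumes gives the claim.

For (b) and (c), let $\psi(\alpha,\beta)$ be a CNF formula with three literals in each clause, $\nu$ variables $\alpha_j$, and $m$ variables in all. Call $\alpha^*\in\{0,1\}^\nu$ *good* if no $\beta$ satisfies $\psi(\alpha^*,\beta)$. Deciding whether a good $\alpha^*$ exists is $\Sigma_2^p$-complete [22], and it is coNP-complete for $\nu=0$.

Let $\Pi$ be the set of $q=(\alpha,\beta)\in[0,1]^m$ in which the literal values of each clause sum to at least $1$. This polytope contains $\frac12\mathbf 1$, and its binary points are the satisfying assignments. In both parts, $U$ is an injective affine image of $\Pi$, so its inequalities can be computed in polynomial time.

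(b) Put $k(\alpha)=\sum_j2^{-j}\alpha_j$ and

$$U=\{u(k(\alpha),\,k(\alpha)+2^{-\nu},\,q)\mid q\in\Pi\}.$$

The intervals $[k(\alpha),k(\alpha)+2^{-\nu}]$ with binary $\alpha$ cover $[0,1]$. If no good $\alpha^*$ exists, (W1) gives $z^\star\ge z$. If $\alpha^*$ is good, (W2) with $\delta=0$ shows that no scenario reaches $z$ at the midpoint of its interval. Hence $z^\star<z$.

(c) Take $n=\nu$ and

$$U=\{u(\alpha/2,\,(\mathbf 1+\alpha)/2,\,q)\mid q\in\Pi\}.$$

The boxes belonging to binary $\alpha$ cover $[0,1]^n$. So $z^\star\ge z$ if no good $\alpha^*$ exists.

Let $\alpha^*$ be good, and suppose that a scenario in $U^\delta$ reaches $z$ at $\xi=\alpha^*$. By (W2), the corresponding $q=(\alpha,\beta)$ is within $1/5$ of a binary vector $q'$, and $\alpha$ is within $2/5$ of $\alpha^*$. Thus $q'$ begins with $\alpha^*$. Each clause has a literal of value at least $1/3$ in $q$, and this literal is true in $q'$. So $q'$ satisfies $\psi$, a contradiction. Hence $z(U^\delta)<z$. □

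### 6.2. Constructing the gadgets

A *switch* is a follower whose utility depends affinely on a parameter $\sigma\in[-1,1]$. Its optimal responses lie on a fixed edge $[y^{\rm off},y^{\rm on}]$, even if its utility is perturbed by at most $1$. Its response is then determined by the sign of $(u_i-x)^\top(y^{\rm on}-y^{\rm off})$. Call the switch *falling*, *rising* or *neutral* if this quantity is a positive multiple of $\sigma-\xi_j$, of $\sigma+\xi_j$ or of $\sigma$, respectively.

Every gadget below contains the following switches:

- for each $j\in[n]$, a falling switch with $\sigma=k_j^+$ and a rising switch with $\sigma=-k_j^-$;
- for each $l\in[m]$, two neutral switches on the same edge, with $\sigma=q_l-1$ and $\sigma=-q_l$.

Choose $K\ge2$ so that a perturbation of size $\delta$ shifts each of $\sigma-\xi_j$, $\sigma+\xi_j$ and $\sigma$ by at most $K\delta$. In all our constructions, $K$ is independent of $n$ and $m$. If $K\delta<1/2$, at least one switch of each neutral pair must be off.

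Call a vertex response *full* if all falling and rising switches, and one switch of each neutral pair, are on. Under the hypothesis of (W1), some full response is optimal. Conversely, if a full response is optimal after a perturbation, the conclusion of (W2) holds. Since the loss is convex in $y$, it suffices to arrange that an optimal vertex response has loss at least $z$ exactly when it is full.

In Constructions A–C, turning any switch on increases the load in one *critical* period. We give that period a capacity equal to its load under a full response, and make all other capacities unreachable. The overload loss with $z=0$ then has the required property. Segments are written as $[y^{\rm off},y^{\rm on}]$.

**Construction A: $Y$ has type III, any $n$.** After renumbering the coordinates, $Y$ has an edge whose direction $a=y^{\rm on}-y^{\rm off}$ satisfies $a_1,a_2>0$. Choose a rational $w$ whose maximizers over $Y$ form this edge. Scale $w$ so that the maximizers of $w+v$ stay on the edge whenever $\|v\|\le3$.

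Use the critical period $1$, periods $f_1,\dots,f_n$ with prices $\xi_1,\dots,\xi_n$, and $d-2$ spare periods. All other prices are zero, and $T=n+d-1$.

- The $j$th falling switch is a copy of $Y$ with its first coordinate in period $1$, its second in $f_j$, and the rest in the spare periods. In its own coordinates, its utility is $w+\sigma e_2$. The deciding quantity is $a_2(\sigma-\xi_j)$.
- The $j$th rising switch is $[e_{f_j},e_1]$, and the neutral switches are $[0,e_1]$. Their utility is $\sigma e_1$.

For $n=0$, this construction needs only period $1$ and does not involve $Y$.

**Construction B: $Y$ has type II, $n=1$.** Some edge direction has exactly two nonzero entries, of opposite signs and different absolute values. We may assume $a_1>0>a_2$ and $a_1+a_2<0$. Choose $w$ as above. Let $T=d$, let $x_1=x_2=\xi$, and set all other prices to zero. Period $1$ is critical.

- The rising switch is $Y$ with utility $w-\sigma(e_1+e_2)$. The deciding quantity is $|a_1+a_2|(\sigma+\xi)$.
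- The falling switch is $[0,e_1]$, and the neutral switches are $[e_2,e_1]$. Their utility is $\sigma e_1$.

**Construction C: an inequality that is not averaging, $n=1$.** Write the inequality as $\sum_{t=0}^da_tx_t\le b$, where $a_0=-\sum_{t\ge1}a_t$. It is averaging if exactly one coefficient is negative. So there are distinct $r,s\in\{0,\dots,d\}$ with $a_r,a_s<0$.

Add two periods $t$ and $t'$, of which $t$ is critical. Require all indices other than $r$ and $s$, including index $0$ if it is among them, to have the price $x_t$. The inequality becomes

$$|a_r|(x_t-x_r)+|a_s|(x_t-x_s)\le b.$$

The reverse inequality is averaging. Impose it too, together with $0\le x_t-x_r\le1$. Then $X$ is a segment parametrized by $\xi=x_t-x_r$, and $x_s-x_t=(|a_r|\xi-b)/|a_s|$.

- The falling switch is $[e_r,e_t]$, and the neutral switches are $[e_{t'},e_t]$. Their utility is $\sigma e_t$.
- The rising switch is $[e_s,e_t]$ with utility $\frac{|a_r|\sigma+b}{|a_s|}e_t$.

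**Construction D: a loss $h$ as in Theorem 1.6(b), $n=1$.** There are $a,b\ge0$ with $h(a\vee b)>\max\{h(a),h(b)\}$, since otherwise $h(y)=\max_th(y_te_t)$ for all $y\ge0$. Here $\vee$ and $\wedge$ denote the coordinatewise maximum and minimum. By continuity, we may take $a$ and $b$ rational.

Put $z=h(a\vee b)$. Let $y^\circ$ be a rational point with least coordinate sum in

$$\{y\mid a\wedge b\le y\le a\vee b,\ h(y)\ge z\}.$$

By monotonicity, $y^\circ\not\le a$ and $y^\circ\not\le b$. So $y^\circ_s>a_s$ and $y^\circ_t>b_t$ for some $s$ and $t$, which are distinct because $y^\circ\le a\vee b$. Choose a rational $\tau>0$ with $y^\circ-\tau e_s-\tau e_t\ge a\wedge b$, and add a follower with this fixed load. Put $\tau'=\tau/(m+1)$. Let $x_s=x_{d+1}=\xi$, and set all other prices to zero.

- The falling switch is $[0,\tau e_s]$ with utility $\sigma e_s$.
- The rising switch is $[\tau'e_{d+1},\tau'e_t]$, and the neutral switches are $[0,\tau'e_t]$. Their utility is $\sigma e_t$.

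In the first $d$ periods, a full response has total load $y^\circ$. Any other optimal vertex response has a load between $a\wedge b$ and $y^\circ$ with a smaller coordinate sum. Its loss is therefore below $z$.

**Construction E: the profit, $n=1$.** Let $T=2$, $x=(0,\xi)$ and $p=(4,2)$.

- The falling switch is $[0,e_2]$ with utility $\sigma e_2$.
- The rising switch is $[e_2,e_1]$, and the neutral switches are $[0,e_1]$. Their utility is $\sigma e_1$.

A full response has loss $4m+6-\xi\ge4m+5$. Any other optimal vertex response has loss at most $4m+4$. Take $z=4m+5$.

### 6.3. Proofs of the classification theorems

*Proof of Theorem 1.4.* Membership in $\Sigma_2^p$ is Proposition 3.4(c). An algorithm for the exact problem also solves the tolerant one, since $z^\star\le z(U^\delta)$. The remaining upper bounds are Theorem 1.5(a,b) for type I, Proposition 4.3 for type II, and Proposition 4.4 for type III.

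Construction A with $n=0$ and Proposition 6.2(c) give coNP-hardness for every $Y$. For type II, apply parts (a) and (b) of Proposition 6.2 to Construction B, adding idle periods if $T>d$. For type III, apply all three parts to Construction A, with $n=T-d+1$ in part (a).

It remains to show that $T$ scenarios can be necessary when $0\le\delta<1/(4T)$. Take the followers $Y_t=[0,e_t]$ for $t\in[T]$, zero capacities, and

$$X=\Big\{x\in[0,1]^T\ \Big|\ \sum_tx_t\le T/2\Big\}.$$

Let $U$ consist of the scenarios with $u_{tt}=\frac32\pi_t-1$ for a probability vector $\pi$, and all other entries zero. Every tariff has some $x_t\le1/2$, so $z^\star=1$.

A scenario in $U^\delta$ can load period $t$ only if the underlying $\pi_t$ exceeds $1/2$, which holds for at most one $t$. Given fewer than $T$ scenarios, some period is therefore never loaded. Give it the price $0$, and give all other periods the price $\frac12+\frac1{2T}$. This tariff is feasible and has loss $0$ in all the given scenarios. □

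*Proof of Theorem 1.6.* Combine Proposition 3.4(c) with Proposition 6.2(a,b), applied to Constructions C, D and E. □

## 7. Conclusions

For the overload loss and averaging tariff constraints, the edge directions of the followers determine both the worst-case number of scenarios and the complexity of robust pricing. One-for-one substitution gives strong duality and one scenario per period. Substitution at unequal rates makes the number linear in the inverse tolerance. With complements, it is nearly as large as a grid over all tariffs. For the profit objective, Proposition 5.2 shows that the small scenario sets observed in [1] are not guaranteed even in demand response.

Two questions remain. The algorithm behind Theorem 4.5 has a high polynomial degree, so a practical exact method for type I is still needed. Also, our hardness proof for type II uses correlated uncertainty, and leaves open the exact complexity of lossy storage under interval uncertainty.
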